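# Optimal sample complexity of overlapping tomography of quantum detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum Detector Overlapping Tomography (QDOT) reconstructs all $k$-qubit reductions of an $N$-qubit measurement from randomly chosen Pauli eigenstates. We determine its sample complexity up to universal constants. For accuracy $\epsilon$, failure probability $\delta$ and $L=\log(\binom Nk/\delta)$, it is $4^k(k+L)/\epsilon^2$ for matrix elements and $(12^k+6^kL)/\epsilon^2$ for the operational distance. For the average-case distance at high precision it is $(10^k+(1+1/\sqrt2)^kL)/\epsilon^2$. No adaptive choice of product inputs improves the operational rate. Once $N\ge3k$, no non-adaptive choice of entangled inputs improves either of the first two rates. We also show that repeating circuits reduces the number of distinct circuits exponentially in $k$, for both distances, while changing the total number of shots by at most a constant factor.

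## I. Introduction

Cross-talk makes the readout of a qubit depend on the states of other qubits. A complete description of a large detector is out of reach, so one studies its reductions to small groups of qubits. Tuziemski *et al.* [1] introduced QDOT for this purpose, building on overlapping tomography of states [2]. They estimate the matrix elements of all $k$-qubit reduced POVMs from $O(k6^k\log N/\epsilon^2)$ single-shot circuits. They also state the bounds $O(k6^k\sqrt{2^k+1}\log N/\epsilon^2)$ for the average-case distance and $O(k12^k\log N/\epsilon^2)$ for the operational distance.

The strongest later results known to us are due to Zambrano, Ramos-Calderer and Kueng [3]. Their bounds for product inputs, combined with a union bound over subsets, give $O(10^kL/\epsilon^2)$ and $O((12^k+6^kL)/\epsilon^2)$ single-shot circuits for the two distances. Their lower bounds are of order $8^k/\epsilon^2$ and concern non-adaptive protocols. For $N=k$ that order is attained with entangled inputs. In state tomography with single-qubit measurements, Acharya *et al.* [4] proved the nearly tight lower bound $\Omega(10^k/(\sqrt k\,\epsilon^2))$.

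In this work we lower the number of circuits exponentially in $k$ for all three tasks. For the operational distance this requires repeated shots. We also prove matching lower bounds on the total number of shots, in the ranges of accuracy specified below. We first fix the notation and the model.

### 1. Basic definitions

A detector is a POVM $\mathbf M$ on $N$ qubits with outcomes in $\{0,1\}^N$. Let $A$ be a set of $k\ge1$ qubits and put $d=2^k$. As in [1], the reduced POVM $\mathbf M^A$ has effects

$$
M^A_x=2^{k-N}\operatorname{tr}_{\bar A}E_x,\qquad E_x=\sum_{x_{\bar A}}M_{x\,x_{\bar A}},\qquad x\in\{0,1\}^A .
$$

Let $\mathcal Y=\{\pm e_1,\pm e_2,\pm e_3\}\subset\mathbb R^3$. A string $y$ over $\mathcal Y$ labels the product of Pauli eigenstates $|y\rangle\langle y|=\bigotimes_i(I+y_i\cdot\vec\sigma)/2$. We expand operators in Pauli strings as $W=\sum_P\hat W(P)P$. The weight of $P$ is $|P|$, and $\langle W\rangle_\rho=\operatorname{tr}(W\rho)$.

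Throughout, $0<\epsilon\le1$, $0<\delta\le1/10$, and

$$
L=\log\frac{\binom Nk}{\delta},\qquad \gamma=1+\frac1{\sqrt2}\approx1.707 .
$$

Logarithms are natural. The letters $C,c$ denote positive universal constants, which may change from line to line.

### 2. Tomographic tasks and protocols

Each of the following tasks must be solved for all $k$-qubit subsets $A$ simultaneously, with probability at least $1-\delta$, for every detector.

- **ME:** estimate all matrix elements $\langle z|M_x^A|z\rangle$, $z\in\mathcal Y^A$, within $\epsilon$.
- **AC:** output a POVM within $\epsilon$ of $\mathbf M^A$ in the average-case distance.
- **WC:** output a POVM within $\epsilon$ of $\mathbf M^A$ in the operational (worst-case) distance.

The distances are recalled in Sec. IV.

A protocol with $n$ shots prepares $N$-qubit states $\rho_1,\dots,\rho_n$ one at a time and records the outcome of the detector on each. It may be randomized. It is *adaptive* if inputs may depend on earlier outcomes. In QDOT one draws $m$ independent uniform strings from $\mathcal Y^N$, called *circuits*, and measures each $S$ times, so that $n=mS$. The theorems of [1] concern $S=1$.

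## II. Results

### A. Overlapping tomography with fewer circuits

The first result replaces the factor $6^k$ in Theorem 1 of [1] by $4^k$.

**Theorem 1.** *QDOT data solve ME if $m\ge C\,4^k(k+L)/\epsilon^2$.*

The estimator is the usual linear inversion, also used in [3] and in process shadows [5,6]. The proof is a short variance computation. The next result needs a finer analysis.

**Theorem 2.** *For every $S\ge1$, QDOT data solve AC if*

$$
m\ge\frac C{\epsilon^2}\left[\min\left\{\frac{10^k}S+(5\sqrt2)^k,\ \frac{k6^k}{\epsilon^2}\right\}+\gamma^kL\right],\tag{1}
$$

*and they solve WC if*

$$
m\ge\frac C{\epsilon^2}\left[\frac{12^k}S+11.2^k+6^kL\right].\tag{2}
$$

Already for $S=1$, Eq. (1) reduces the coefficient of $L$ from $10^k$ to $\gamma^k$. At fixed accuracy it also reduces the remaining term from $10^k$ to $k6^k$. The case $S=1$ of Eq. (2) follows from [3], and the gain for larger $S$ is new.

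Reuse of circuits was studied for classical shadows in [7,8]. It was observed in [1] that reuse need not lower the variance of a single matrix element. The two distances, however, add up errors over $2^k$ outcomes. Hypercontractivity shows that the probabilities of so many outcomes cannot all fluctuate strongly from one circuit to the next. The proofs are in Appendix A.

### B. Optimality of the number of shots

Call a protocol *admissible* if all its inputs are product states, or if $N\ge3k$. In the second case the inputs may be arbitrarily entangled.

**Theorem 3.** *Consider the bounds*

$$
n\ge c\,4^k(k+L)/\epsilon^2\qquad\text{for ME},\tag{3}
$$

$$
n\ge c\,(12^k+6^kL)/\epsilon^2\qquad\text{for WC},\tag{4}
$$

$$
n\ge c\,\big(10^k+(3/2)^kL\big)/\epsilon^2\qquad\text{for AC}.\tag{5}
$$

*(a) There is $\epsilon_0(N,k)>0$ such that, for $\epsilon\le\epsilon_0(N,k)$, all three hold for every admissible protocol, adaptive or not. For QDOT data, $3/2$ in Eq. (5) can be replaced by $\gamma$.*

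*(b) For non-adaptive admissible protocols, Eqs. (3) and (4) hold for all $\epsilon\le c$.*

*(c) For adaptive protocols with product inputs, Eq. (4) holds for all $\epsilon\le c$.*

The proof is in Appendix B. The table compares numbers of circuits, omitting constants and the factor $\epsilon^{-2}$. The single-shot column is tight for QDOT data, in the AC row for $\epsilon\le\epsilon_0(N,k)$.

| Task | Earlier upper bound | This work, single shot | This work, repeated shots |
|---|---|---|---|
| ME | $6^k(k+L)$ [1] | $4^k(k+L)$ | $4^k(k+L)$ |
| AC | $10^kL$ [3] | $10^k+\gamma^kL$ | $(5\sqrt2)^k+\gamma^kL$ |
| WC | $12^k+6^kL$ [3] | $12^k+6^kL$ | $11.2^k+6^kL$ |

To attain the last column, take $S$ to be the ratio of the last two columns, rounded up. The total number of shots then has the same order as in the single-shot column.

Since $6\sqrt2<10$, Eq. (5) shows that the average-case bound stated in [1] cannot hold for single-shot data at all accuracies. On the other hand, the second entry of the minimum in Eq. (1) shows that Eq. (5) must be restricted to small $\epsilon$.

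### C. Correlations available in entangled inputs

Entangled inputs reduce $12^k$ to $8^k$ when $N=k$ [3]. This advantage disappears for $N\ge3k$, because one input cannot be strongly correlated on most subsets at once. The relevant quantity is the sector length $\Sigma_j(\rho)=\sum_{|P|=j}\langle P\rangle_\rho^2$. For product states it is at most $\binom Nj$.

**Proposition 1.** *Every $N$-qubit state satisfies $\Sigma_j(\rho)\le8\binom Nj$ for $0\le j\le N/3$.*

Wyderka and Gühne [9] proved the bound with constant $1$ for $j\le3$ and $N\ge5$, and conjectured it for every $j$ and large $N$. Anschuetz *et al.* [10] obtain constant $1$ when $N$ is exponentially large in $j$. Proposition 1 loses a constant factor but needs only $N\ge3j$.

## III. Discussion

For matrix elements and for the operational distance, a single layer of random one-qubit gates is an optimal experiment in the regimes of Theorem 3. In the average-case distance, the dependence on the size of the device has the small coefficient $\gamma^k$. When loading a circuit costs more than repeating it, Theorem 2 gives a further exponential saving.

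Several questions remain open. We do not claim that the bases $5\sqrt2$ and $11.2$ for distinct circuits are optimal, and the estimators in Theorem 2 are not designed for fast post-processing. At fixed accuracy we have not determined the optimal rate for AC, for ME with adaptive inputs, or for WC with inputs that are both adaptive and entangled. Protocols with ancillas or quantum memory lie outside our model.

## IV. Methods

### 1. Distances between quantum measurements

For two POVMs on $\mathbb C^d$ whose effects differ by $\Delta_x$, the distances used in [1] are

$$
\operatorname{dist}_{WC}=\frac12\max_\psi\sum_x|\langle\psi|\Delta_x|\psi\rangle|,\qquad
\operatorname{dist}_{AC}=\frac1{2d}\sum_x\sqrt{\|\Delta_x\|_2^2+(\operatorname{tr}\Delta_x)^2}.
$$

Here $\psi$ is a unit vector and $\|\cdot\|_p$ is the Schatten norm.

### 2. Standard inequalities

Besides the usual scalar concentration and information inequalities, we use the following results.

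**(S1) Hypercontractivity on the cube** [11]. A real function $f(s)=\sum_T\hat f(T)\prod_{i\in T}s_i$ of uniform signs satisfies $(\mathbb Ef^4)^{1/2}\le\sum_T3^{|T|}\hat f(T)^2$.

**(S2) Quantum hypercontractivity** [12, Theorem 46]. For Hermitian $E$ on $N$ qubits and $0\le\lambda\le1$,

$$
\sum_P\lambda^{|P|}\hat E(P)^2\le\big(2^{-N}\operatorname{tr}|E|^{1+\lambda}\big)^{2/(1+\lambda)}.
$$

If $0\le E\le I$, the right side is at most $(2^{-N}\operatorname{tr}E)^{2/(1+\lambda)}$.

**(S3) Matrix concentration** [13]. Let $B_t$ be Hermitian $2^k\times2^k$ matrices.

- For fixed $B_t$ and independent standard Gaussians $\xi_t$, we have $\mathbb E\|\sum\xi_tB_t\|_\infty\le C(k\|\sum B_t^2\|_\infty)^{1/2}$.
- For independent centered $B_t$ with $\|B_t\|_\infty\le b$, we have $\mathbb E\|\sum B_t\|_\infty\le C(k\|\sum\mathbb EB_t^2\|_\infty)^{1/2}+Ckb$.
- For independent $0\le B_t\le I$, with $\mu=\|\sum\mathbb EB_t\|_\infty$ and $K\ge e\mu$, we have $\Pr(\|\sum B_t\|_\infty\ge K)\le2^k(e\mu/K)^K$.

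**(S4) Dual Sudakov inequality** [14]. Let $s$ be a seminorm on a Euclidean space, $\Gamma$ a standard Gaussian vector, and $\ell^2=\mathbb Es(\Gamma)^2$. Then $s\le C\ell$ on the unit ball. Every subset of the unit ball contains an $r$-net for $s$ of cardinality at most $\exp(C\ell^2/r^2)$.

### 3. Bound on sector lengths

*Proof of Proposition 1.* The case $j=0$ is trivial. Consider

$$
F(z)=\sum_l\Sigma_l(\rho)z^l=\operatorname{tr}\Big[\rho^{\otimes2}\bigotimes_{i=1}^N\Big(I+z\sum_{a=1}^3\sigma_a\otimes\sigma_a\Big)\Big].
$$

Each factor is normal, with eigenvalues $1+z$ and $1-3z$. Put $p=j/N$, $v=Np(1-p)$ and $t=p/(1-p)\le1/2$. For $z=te^{i\theta}$ with $|\theta|\le1$,

$$
|1+z|^2-|1-3z|^2=8t(\cos\theta-t)\ge0 .
$$

On this arc we therefore have

$$
|F(z)|\le|1+z|^N\le(1+t)^Ne^{-v(1-\cos\theta)}\le(1+t)^Ne^{-0.45v\theta^2}.
$$

We now smooth as in Esseen's concentration inequality. The Fourier transform of $(1-|\theta|)_+$ is nonnegative and equals $1$ at zero. All coefficients of $F$ are nonnegative, so

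$$
\Sigma_jt^j\le\int_{-1}^1(1-|\theta|)F(te^{i\theta})e^{-ij\theta}\,d\theta\le(1+t)^N\sqrt{\frac{\pi}{0.45v}} .
$$

The standard Stirling bound gives $\binom Njt^j(1+t)^{-N}=\binom Njp^j(1-p)^{N-j}\ge(8v)^{-1/2}$. Hence $\Sigma_j/\binom Nj\le\sqrt{8\pi/0.45}<8$. ∎

## Appendix A: Details of the upper bounds

We define the estimator and prove Theorem 1 in Sec. A.1. Section A.2 reduces Theorem 2 to moment estimates, which are derived in Secs. A.3 and A.4.

### 1. Sample complexity of matrix element estimation

Fix $A$. For a circuit $y$, let $p_x(y)=\langle y|E_x|y\rangle$, and let $f_x$ be the frequency of outcome $x$ on $A$ among its $S$ shots. Put $\bar p_x=\mathbb Ep_x=\operatorname{tr}M^A_x/d$ and define

$$
\nu(y)=\bigotimes_{i\in A}(I+3y_i\cdot\vec\sigma),\qquad X=(X_x)_x,\qquad X_x=f_x\,\nu(y).
$$

The identity $\mathbb E[\langle y_A|W|y_A\rangle\nu(y)]=W$ holds for Pauli strings, hence for every $W$. Since $\mathbb E[f_x\mid y_A]=\langle y_A|M_x^A|y_A\rangle$, we have $\mathbb EX=\mathbf M^A$. The circuits $y^1,\dots,y^m$ give independent copies $X^1,\dots,X^m$, whose mean we denote by $\bar X$.

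*Proof of Theorem 1.* The variable $\langle z|X_x|z\rangle=f_x\prod_{i\in A}(1+3z_i\cdot y_i)$ has modulus at most $4^k$. Its second moment is also at most $4^k$, because $\mathbb E(1+3z_i\cdot y_i)^2=4$. By Bernstein's inequality, its empirical mean has error above $\epsilon$ with probability at most $2\exp(-cm\epsilon^2/4^k)$. Take a union bound over the $12^k\binom Nk$ triples $(A,x,z)$. ∎

### 2. Median-of-means reconstruction

The next lemma is a version of results in [15,16]. We include the proof for completeness.

**Lemma 1.** *Let $\|\Delta\|=\sup_{u\in T}u(\Delta)$ be a norm, where $T$ is a symmetric set of linear functionals. Suppose that, for every detector, $\operatorname{Var}u(X)\le v$ for all $u\in T$ and $\mathbb E\|\bar X-\mathbf M^A\|\le R$. If $m\ge CL$, there is a POVM-valued estimator whose error in this norm is at most $C(R+\sqrt{vL/m})$ with probability at least $1-e^{-L}$.*

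*Proof.* Form $B=\lceil8L\rceil$ blocks of $q=\lfloor m/B\rfloor\ge m/(2B)$ circuits, with means $\bar X_b$. Let $\varphi(s)$ be $0$ for $|s|\le r/2$, equal to $1$ for $|s|\ge r$, and linear in between. Put

$$
\Phi=\sup_{u\in T}\frac1B\sum_b\varphi\big(u(\bar X_b-\mathbf M^A)\big).
$$

Chebyshev's inequality, symmetrization and contraction [14] give

$$
\mathbb E\Phi\le\frac{4v}{qr^2}+\frac8r\,\mathbb E\Big\|\frac1B\sum_b\bar X_b-\mathbf M^A\Big\|\le\frac{4v}{qr^2}+\frac{16R}r .
$$

This is at most $1/8$ for $r=C(R+\sqrt{vL/m})$. By the bounded differences inequality, $\Phi<3/8$ except with probability $e^{-B/8}\le e^{-L}$.

Output any POVM $\hat{\mathbf M}$ such that, for each $u\in T$, more than half of the blocks satisfy $|u(\bar X_b-\hat{\mathbf M})|\le r$. If there is none, output an arbitrary POVM. When $\Phi<3/8$, the true POVM qualifies. For each $u$ the two majorities share a block, so $\|\hat{\mathbf M}-\mathbf M^A\|\le2r$. ∎

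Since $\binom Nke^{-L}=\delta$, it remains to bound $v$ and $R$ for a fixed $A$.

### 3. Sample complexity in the average-case distance

The following lemma sharpens the factor $2^k$ given by the analysis of local shadows in [17]. The induction is in the spirit of King's argument for entanglement-breaking maps [18].

**Lemma 2.** *For $O\ge0$ and Hermitian $B$ on $k$ qubits, and uniform $y\in\mathcal Y^k$,*

$$
\mathbb E\Big[\langle y|O|y\rangle\Big(\frac{\operatorname{tr}B\nu(y)}d\Big)^2\Big]\le\gamma^k\,\frac{\operatorname{tr}O}d\,\|B\|_2^2 .
$$

*Proof.* For $k=1$, normalize $O=I+r\cdot\vec\sigma$ with $|r|\le1$, and write $B=b_0I+b\cdot\vec\sigma$. The left side is

$$
b_0^2+2b_0\,r\cdot b+3|b|^2\le(2+\sqrt2)(b_0^2+|b|^2)=\gamma\|B\|_2^2 .
$$

For $k>1$, write $B=\sum_jB_j\otimes F_j$, where the $F_j$ are orthonormal Hermitian operators on the last $k-1$ qubits. Let $O_1=2^{1-k}\operatorname{tr}_{2,\dots,k}O$. Condition on $y_1$ and apply the induction hypothesis to the positive operator $\langle y_1|O|y_1\rangle$. This bounds the left side by

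$$
\gamma^{k-1}\sum_j\mathbb E\Big[\langle y_1|O_1|y_1\rangle\Big(\frac{\operatorname{tr}B_j\nu(y_1)}2\Big)^2\Big].
$$

Apply the case $k=1$ to each term and use $\sum_j\|B_j\|_2^2=\|B\|_2^2$. ∎

*Proof of Theorem 2, Eq. (1).* Let $\|\cdot\|_{(r)}$ be the Euclidean norm of the $r$ largest singular values. We apply Lemma 1 to

$$
\|\Delta\|=\frac1d\sum_x\big(\|\Delta_x\|_{(r)}+|\operatorname{tr}\Delta_x|\big).
$$

Its defining functionals take the values $u(X)=\sum_xf_x(\operatorname{tr}(B_x\nu)/d+c_x)$, where $\operatorname{rank}B_x\le r$, $\|B_x\|_2\le1$ and $|c_x|\le1$. Jensen's inequality for the probability vector $f$, followed by Lemma 2 with $O=M_x^A$, gives

$$
\mathbb Eu(X)^2\le2+2\gamma^k\sum_x\bar p_x\le4\gamma^k .
$$

This accounts for the term $\gamma^kL$. We bound $R$ in two ways.

*First entry of the minimum.* Take $r=d$, so that $\operatorname{dist}_{AC}\le\|\Delta\|/2$. By (S2) with $\lambda=1/3$,

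$$
\mathbb Ep_x^2=\sum_P3^{-|P|}\hat E_x(P)^2\le\bar p_x^{3/2},\qquad\text{so}\qquad \mathbb Ef_x^2\le\bar p_x/S+\bar p_x^{3/2}.
$$

We have $\|\nu\|_2^2=20^k$ and $\operatorname{tr}\nu=d$. By concavity,

$$
\mathbb E\|\bar X-\mathbf M^A\|\le2\sqrt{\frac{5^k}m}\sum_x\sqrt{\mathbb Ef_x^2}\le2\sqrt{\frac{5^k}m}\Big(\sqrt{d/S}+d^{1/4}\Big).
$$

This is at most $c\epsilon$ when $m\ge C(10^k/S+(5\sqrt2)^k)/\epsilon^2$.

*Second entry of the minimum.* We pass through the operator norm, as in [19]. We have $\|\Delta_x\|_2\le\|\Delta_x\|_{(r)}+\|\Delta_x\|_1/\sqrt r$, and a difference of POVMs satisfies $\sum_x\|\Delta_x\|_1\le2d$. With $r=\lceil4/\epsilon^2\rceil$ it follows that $\operatorname{dist}_{AC}\le\|\Delta\|/2+\epsilon/2$.

A one-qubit computation gives

$$
d^{-2}\,\mathbb EX_x^2\le d^{-2}\,\mathbb E[f_x\nu^2]=\mathcal T^{\otimes k}(M_x^A),\qquad\mathcal T(O)=O/2+\operatorname{tr}(O)I .
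$$

Expanding the tensor power bounds the operator norm of the right side by $(3/2)^k\operatorname{tr}M_x^A=3^k\bar p_x$. Also $\|X_x/d\|_\infty\le2^k$. By (S3) and $\|\cdot\|_{(r)}\le\sqrt r\|\cdot\|_\infty$,

$$
\mathbb E\|\bar X-\mathbf M^A\|\le C\sqrt r\Big(\sqrt{\frac{k6^k}m}+\frac{k4^k}m\Big)+\sqrt{\frac dm}.
$$

This is at most $c\epsilon$ when $m\ge Ck6^k/\epsilon^4$. ∎

### 4. Sample complexity in the operational distance

For a unit vector $\psi$ on $A$, put $g_\psi(y)=\langle\psi|\nu(y)|\psi\rangle$. It depends only on $y_A$, and

$$
\mathbb Eg_\psi^2=\sum_P3^{|P|}\langle P\rangle_\psi^2\le6^k,\qquad\text{equivalently}\qquad\sum_{z\in\mathcal Y^A}g_\psi(z)^2\le36^k.\tag{A1}
$$

Define $w_x=(\bar p_x+1/d)/2$ and $h(y)=\sum_xp_x(y)^2/w_x$. Then $h\le2d$, so $\mathbb E[hg_\psi^2]\le2\cdot6^kd$. The saving in circuits comes from improving this estimate.

**Lemma 3.** *For every $\psi$, we have $\mathbb E[hg_\psi^2]\le2\cdot6^kd^{9/10}$.*

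*Proof.* Write $y_i=s_ie_{b_i}$, with signs $s_i$ and bases $b_i$. Let $\sigma_{b,T}$ be the Pauli string with letters $b_i$ on $T$. Then

$$
g_\psi\prod_{i\in A}s_i=\sum_{T\subseteq A}3^{|T|}\langle\sigma_{b,T}\rangle_\psi\prod_{i\in A\setminus T}s_i .
$$

By (S1), $(\mathbb E_sg_\psi^4)^{1/2}\le6^k\beta(b)$, where

$$
\beta(b)=2^{-k}\sum_{T\subseteq A}3^{|T|}\langle\sigma_{b,T}\rangle_\psi^2=\Big\langle\bigotimes_{i\in A}\frac{I+3\sigma_{b_i}\otimes\sigma_{b_i}}2\Big\rangle_{\psi\otimes\psi}.
$$

The average of each factor over $b_i$ is the swap operator. Thus $\beta$ is a probability density with respect to uniform bases. Let $\mathbb E'$ denote expectation with this density, keeping all signs and the bases outside $A$ uniform.

Multiplying a factor by the indicator of one prescribed value of $b_i$, and then averaging, gives an operator of norm $2/3$. Under $\mathbb E'$, the bases therefore agree with any given $N$-qubit Pauli string $P$ on its support with probability at most $(2/3)^{|P|}$. Parseval's identity in the signs and (S2) yield

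$$
\mathbb E'p_x^2\le\sum_P(2/3)^{|P|}\hat E_x(P)^2\le\bar p_x^{6/5}.
$$

Hence $\mathbb E'h\le2\sum_x\bar p_x^{1/5}\le2d^{4/5}$. Two applications of Cauchy–Schwarz now give

$$
\mathbb E[hg_\psi^2]\le6^k\,\mathbb E_b\big[\beta(b)(\mathbb E_sh^2)^{1/2}\big]\le6^k(\mathbb E'h^2)^{1/2}\le6^k(2d\,\mathbb E'h)^{1/2}\le2\cdot6^kd^{9/10}.\qquad∎
$$

*Proof of Theorem 2, Eq. (2).* Apply Lemma 1 to

$$
\|\Delta\|=\max_{a\in\{\pm1\}^d}\Big\|\sum_xa_x\Delta_x\Big\|_\infty=2\operatorname{dist}_{WC}.
$$

The functionals take the values $(a\cdot f)g_\psi(y)$, so Eq. (A1) allows $v=6^k$.

Let $m_*$ be the largest number of circuits sharing the same $y_A$. We have $m\ge10^k$, and the exponential moments of the counts give $\mathbb Em_*\le k\log6+(e-1)m6^{-k}\le Cm6^{-k}$. To bound $R$, write $f^t=(f^t-p^t)+p^t$ with $p^t=p(y^t)$, and treat the two parts separately.

*Shot noise.* Condition on the circuits and fix $a,\psi$. The variable $m^{-1}\sum_ta\cdot(f^t-p^t)\,g_\psi(y^t)$ is a sum of $mS$ independent centered terms. By Hoeffding's lemma and Eq. (A1), it is sub-Gaussian with variance parameter at most $m_*36^k/(m^2S)$. Maximize over the $2^d$ vectors $a$ and over a $1/4$-net of at most $9^{2d}$ unit vectors. This shows that the expected norm of this part is at most $C\sqrt{12^k/(mS)}$.

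*Circuit noise.* By Gaussian symmetrization, the expected norm of the other centered part is at most

$$
\frac Cm\,\mathbb E\max_{a\in\{\pm1\}^d}\|G(a)\|_\infty,\qquad G(a)=\sum_t\xi_t\,(a\cdot p^t)\,\nu(y^t).
$$

Condition on the circuits again. Since $\sum_{z\in\mathcal Y^A}\nu(z)^2=60^kI$, (S3) gives

$$
\mathbb E_\xi\|G(a)\|_\infty\le D:=C\sqrt{km_*60^k}\qquad\text{for }a\in[-2,2]^d .
$$

As a function of $\xi$, the norm $\|G(a)\|_\infty$ is Lipschitz with constant

$$
s(a)=\max_\psi\Big(\sum_t(a\cdot p^t)^2g_\psi(y^t)^2\Big)^{1/2}.
$$

Gaussian concentration then gives, for every finite $\mathcal F\subset[-2,2]^d$,

$$
\mathbb E_\xi\max_{a\in\mathcal F}\|G(a)\|_\infty\le D+\sqrt{2\log|\mathcal F|}\,\max_{a\in\mathcal F}s(a).\tag{A2}
$$

Give $\mathbb R^d$ the Euclidean norm $(\sum_xw_xa_x^2)^{1/2}$. Its unit ball contains $\{\pm1\}^d$, and its standard Gaussian vector $\Gamma$ has independent coordinates of variance $1/w_x$. Put $\ell^2=\mathbb E_\Gamma s(\Gamma)^2$.

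By (S4), for $0\le j\le k$ the set $\{\pm1\}^d$ contains a $2^{-j}\ell$-net for $s$ with at most $\exp(C4^j)$ points. For $j=k$ we take the whole set. Let $\pi_ja$ be a nearest point in the $j$th net, with $\pi_ka=a$, and write $a=\pi_0a+\sum_{j=1}^k(\pi_ja-\pi_{j-1}a)$. The $j$th term has seminorm at most $C2^{-j}\ell$ and takes at most $\exp(C4^j)$ values. By Eq. (A2),

$$
\mathbb E_\xi\max_a\|G(a)\|_\infty\le Ck(D+\ell).\tag{A3}
$$

It remains to bound $\ell$. For $z\in\mathcal Y^A$ define

$$
Q_z=\sum_{t:\,y^t_A=z}(\Gamma\cdot p^t)^2,\qquad H_z=\mathbb E_\Gamma Q_z=\sum_{t:\,y_A^t=z}h(y^t).
$$

If $H_z>0$, then $Q_z/H_z$ is a convex combination of squared standard Gaussians, so $\mathbb E_\Gamma e^{Q_z/(4H_z)}\le\sqrt2$. There are $6^k$ values of $z$. Thus $\mathbb E_\Gamma\max_zQ_z/H_z\le Ck$, and

$$
\ell^2\le Ck\max_\psi\sum_zH_zg_\psi(z)^2 .
$$

Over the choice of circuits, $H_z$ is a sum of independent variables in $[0,2d]$. Hence $\mathbb E\exp\big(H_z/(\mathbb EH_z+2d)\big)\le e^{e-1}$, which gives $\mathbb E\max_zH_z/(\mathbb EH_z+2d)\le Ck$. By Eq. (A1), Lemma 3 and $m\ge10^k$,

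$$
\mathbb E\ell^2\le Ck^2\Big(m\max_\psi\mathbb E[hg_\psi^2]+72^k\Big)\le Ck^2m\,(6\cdot2^{9/10})^k .
$$

Also $\mathbb ED^2\le Ckm10^k$. Insert both estimates into Eq. (A3). Since $6\cdot2^{9/10}<11.197$, the powers of $k$ can be absorbed, and we may take

$$
R=C\sqrt{\frac{12^k/S+11.2^k}m}.
$$

Lemma 1 completes the proof. ∎

## Appendix B: Details of the lower bounds

We prove Theorem 3. It suffices to bound $n$ separately by each summand in Eqs. (4) and (5). Section B.2 treats the logarithmic terms in parts (a) and (b), including all of Eq. (3). Section B.3 treats the terms $12^k$ and $10^k$ in all parts. Section B.4 treats the logarithmic term in part (c).

### 1. Preliminaries

A *placement* $\omega$ consists of an ordered tuple $(a_1,\dots,a_k)$ of distinct qubits and a one-qubit Clifford gate, up to phase, for each of them. For a $k$-qubit operator $W$, let $W_\omega$ be $W$ conjugated by these gates and placed on these qubits. We write $A=A(\omega)$ for the set of qubits and $z=z(\omega)\in\mathcal Y^A$ for the image of $|0^k\rangle$.

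For uniform $\omega$, cross terms between distinct Pauli strings average to zero, and $P_\omega$ is a uniform signed Pauli string of weight $|P|$. By Proposition 1 and the bound for product states, every input $\rho$ of an admissible protocol satisfies

$$
\mathbb E_\omega\langle W_\omega\rangle_\rho^2\le8\kappa(W),\qquad\kappa(W)=\sum_P3^{-|P|}\hat W(P)^2.\tag{B1}
$$

The hard direction for the operational distance is

$$
V=|0^k\rangle\langle1^k|+|1^k\rangle\langle0^k| .
$$

It has norm one, and all its Pauli strings have weight $k$. Thus $\kappa(V)=2\cdot6^{-k}$. If $\rho$ is a product state and $v_a$ is a unit vector along the Bloch vector of qubit $a$, then

$$
\langle V_\omega\rangle_\rho^2\le4|\langle z|\rho|{-z}\rangle|^2\le4\prod_{a\in A}\frac{1-(v_a\cdot z_a)^2}4.\tag{B2}
$$

Most of our detectors have the form $M_x=q(x)(I+H_x)$. Here $q$ is a probability distribution on $\{0,1\}^N$, $\sum_xq(x)H_x=0$ and $\|H_x\|_\infty\le1/2$. Let $\mathsf P_H$ be the law of the transcript, including the protocol's randomness. The chain rule for relative entropy and the inequality $D\le\chi^2$ give

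$$
D(\mathsf P_H\|\mathsf P_{H'})\le2\,\mathbb E_{\mathsf P_H}\sum_{t=1}^n\sum_xq(x)\langle H_x-H'_x\rangle_{\rho_t}^2.\tag{B3}
$$

Call two detectors *separated* if their reductions to some $k$-qubit subset differ by more than $2\epsilon$ in the loss of the task.

**Lemma 4.** *Let a random detector, with transcript law $\mathsf P_\omega$, carry a label that is uniform on $J$ values. Suppose that detectors with different labels are separated, and that all of them are separated from a reference detector with transcript law $\mathsf P_0$. If the protocol solves the task, then $\mathbb E_\omega D(\mathsf P_\omega\|\mathsf P_0)\ge\frac12\log(J/\delta)$.*

*Proof.* Decode the label of a detector in the family that is within $\epsilon$ of the output on all subsets, if there is one. This label is unique, and under $\mathsf P_\omega$ it is correct with probability at least $1-\delta$. Under $\mathsf P_0$ some label is decoded with probability at most $\delta$, so it matches the label of an independent $\omega$ with probability at most $\delta/J$. Data processing gives the lower bound $(1-\delta)\log(J/\delta)-\log2\ge\frac12\log(J/\delta)$. ∎

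### 2. Dependence on the number of subsets

Let $q$ be uniform on $\{0^N,1^N\}$ and let $H_x=(-1)^{x_1}K$. Compare a reference operator $K$ with the operators $K\pm\eta W_\omega$, with any choice of signs, using the following data.

| Task | $W$ | $\eta$ | Label | $\kappa(W)$ |
|---|---|---|---|---|
| ME | $((I+3\sigma_3)/4)^{\otimes k}$ | $10\epsilon$ | $(A,z)$ | $4^{-k}$ |
| WC | $V$ | $10\epsilon$ | $A$ | $2\cdot6^{-k}$ |
| AC | $\sigma_3^{\otimes k}$ | $10\epsilon\sqrt d$ | $A$ | $3^{-k}$ |

The separation hypotheses of Lemma 4 hold in each row.

- For ME, the perturbation labelled $(A,z)$ changes $\langle z|M^A_{0^k}|z\rangle$ by $\eta/2$ in modulus. A perturbation with any other label changes it by at most $\eta/4$. Here $J=6^k\binom Nk$.
- For WC and AC, the perturbation moves $\mathbf M^A$ by distance $5\epsilon$. It leaves every other $k$-qubit reduction unchanged, because all one-qubit partial traces of $W$ vanish. Here $J=\binom Nk$.

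*Non-adaptive protocols.* Take $K=0$. The ME and WC detectors are valid for $\epsilon\le1/20$. The law of the inputs does not depend on $\omega$, so Eqs. (B1), (B3) and Lemma 4 give

$$
\tfrac12\log(J/\delta)\le16\,n\eta^2\kappa(W).\tag{B4}
$$

This proves Eq. (3) and the logarithmic term of Eq. (4) in part (b).

*Adaptive protocols at high precision.* Take $K=\eta\sum_\omega\theta_\omega W_\omega$, with independent uniform bits $\theta_\omega\in\{0,1\}$ indexed by all placements. These detectors are valid for $\epsilon\le\epsilon_0(N,k)$. Let $\theta^\omega$ be $\theta$ with bit $\omega$ flipped. Apply Lemma 4 to each reference $\theta$ and average. Flipping a bit preserves the uniform law, so

$$
\tfrac12\log(J/\delta)\le\mathbb E_{\theta,\omega}D(\mathsf P_{\theta^\omega}\|\mathsf P_\theta)=\mathbb E_{\theta,\omega}D(\mathsf P_\theta\|\mathsf P_{\theta^\omega}).
$$

In the last expression the inputs are distributed according to $\mathsf P_\theta$, independently of $\omega$. Thus Eq. (B4) holds again, now for all three tasks.

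*The factor $\gamma^k$ for QDOT data.* Put $U=(\sigma_1+\sigma_2+\sigma_3)/\sqrt3$. For a bit $x$, a number $0<r<1$ and real $\alpha,\beta$ with $\alpha^2+\beta^2=2$, define

$$
\mu_x=\frac{I+(-1)^xrU}2,\qquad B_x=\frac{(-1)^x\alpha I+\beta U}2,\qquad B'_x=\frac{(-1)^xI}{\sqrt2}.
$$

The reference detector has the positive definite effects $\bigotimes_i\mu_{x_i}$. For a uniform subset $A$ with $a=\min A$, add to them

$$
5\epsilon\,B'_{x_a}\otimes\bigotimes_{i\in A\setminus\{a\}}B_{x_i}\otimes\bigotimes_{i\notin A}\mu_{x_i}.
$$

The result is a POVM for small $\epsilon$, since $B'_0+B'_1=0$. Each $B_x$ and $B'_x$ has Hilbert–Schmidt norm one, so $\mathbf M^A$ moves by at least $5\epsilon/2$ in the average-case distance. The other $k$-qubit reductions are unchanged, because $\operatorname{tr}(B_0+B_1)=\operatorname{tr}(B'_0+B'_1)=0$.

The $\chi^2$-divergence of one shot, averaged over the uniform input, is $25\epsilon^2$ times a product over qubits. Qubits outside $A$ contribute $1$, and qubit $a$ contributes $6/(3-r^2)\le3$. Each remaining qubit contributes

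$$
\frac12\sum_{s=\pm1}\frac{(\alpha+\beta s/\sqrt3)^2}{1+rs/\sqrt3}=\frac{3\alpha^2-2r\alpha\beta+\beta^2}{3-r^2}.
$$

At $r=1$ the minimum over $\alpha,\beta$ is $2-\sqrt2=1/\gamma$. Take the minimizer and choose $r<1$ close enough to $1$, depending on $k$. The relative entropy of the transcripts is then at most $Cn\epsilon^2\gamma^{-k}$. Lemma 4 gives $n\ge c\gamma^kL/\epsilon^2$.

### 3. The terms $12^k$ and $10^k$

We use Assouad's argument in the following form. Let a detector depend on independent uniform signs $\theta_j$, and let $\theta^j$ be $\theta$ with sign $j$ flipped. A guess of $\theta_j$ from the transcript and the other signs is wrong with probability at least $\frac12(1-\mathbb E_\theta\operatorname{TV}(\mathsf P_\theta,\mathsf P_{\theta^j}))$. Suppose the error probability, averaged over a fixed distribution of $j$, is at most $1/5$. Pinsker's inequality then gives

$$
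\mathbb E_{\theta,j}D(\mathsf P_\theta\|\mathsf P_{\theta^j})\ge1/2.\tag{B5}
$$

From now on $q$ is uniform on $\{0,1\}^N$. For a placement $\omega$ and $u\in\{0,1\}^{k-1}$, put

$$
\phi_{\omega u}(x)=(-1)^{x_{a_k}}\,\mathbf 1\{(x_{a_1},\dots,x_{a_{k-1}})=u\}.
$$

Under $q$, this function has mean zero and second moment $2/d$.

*Operational distance.* For a list $\Omega$ of placements, take

$$
H_x=\eta\sum_{\omega\in\Omega}\sum_u\theta_{\omega u}\phi_{\omega u}(x)V_\omega,\qquad\eta=40\epsilon .
$$

The terms belonging to $\omega$ add $\eta\theta_{\omega u}V_\omega/d$ to the effect $M^A_{(u,0)}$. Let $\psi_\omega$ be a unit eigenvector of $V_\omega$ on $A$ with eigenvalue one. To guess $\theta_{\omega u}$, subtract from the estimated effect both $I/d$ and the contributions of all other placements. Then take the sign of the expectation in $\psi_\omega$.

A wrong guess forces an error of at least $\eta/d$ in this outcome probability. If a fraction $\vartheta$ of the $d/2$ guesses for $\omega$ is wrong, the operational error is at least $\eta\vartheta/4=10\epsilon\vartheta$. The average error probability is therefore at most $1/10+\delta\le1/5$. Equations (B3) and (B5) imply

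$$
\frac12\le\frac{16\eta^2}d\,\mathbb E\sum_{t=1}^n\frac1{|\Omega|}\sum_{\omega\in\Omega}\langle V_\omega\rangle_{\rho_t}^2.\tag{B6}
$$

We obtain $n\ge c12^k/\epsilon^2$ once $\Omega$ is chosen so that $\|H_x\|_\infty\le1/2$ and the expectation in Eq. (B6) is at most $Cn6^{-k}$.

For part (a), take all placements and use Eq. (B1). For part (b), the law of the inputs is fixed, and Eq. (B1) provides a single placement with the required bound.

For part (c), take $r=\lceil k(3/2)^k\rceil$ placements on the qubits $(1,\dots,k)$, with independent uniform Clifford gates. We check that both requirements hold with positive probability.

First, the sum over $\Omega$ of the right side of Eq. (B2) is affine in each probability vector $(v_{a,1}^2,v_{a,2}^2,v_{a,3}^2)$. Its maximum is thus attained when every $v_a$ is a coordinate axis. For each of the $3^k$ choices of axes, the sum equals $4^{1-k}$ times a binomial variable of mean $r(2/3)^k\ge k$. By the Chernoff bound, this variable exceeds six times its mean with probability at most $2^{-6k}$. Except with probability $3/64$, we therefore have

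$$
\frac1r\sum_{\omega\in\Omega}\langle V_\omega\rangle_\rho^2\le24\cdot6^{-k}\qquad\text{for every product state }\rho .
$$

Second, $\pm V_\omega\le\Pi_\omega:=|z\rangle\langle z|+|{-z}\rangle\langle{-z}|$. We have $\mathbb E\sum_\omega\Pi_\omega=\mu I$ with $\mu=2r/d\le C(7/8)^k$. For a large universal constant $K$, (S3) gives

$$
\Pr\Big(\Big\|\sum_\omega\Pi_\omega\Big\|_\infty\ge K\Big)\le2^k(7/8)^{kK}<1/2 .
$$

Some list avoids both bad events. For that list $\|H_x\|_\infty\le K\eta\le1/2$ whenever $\epsilon\le1/(80K)$.

*Average-case distance.* As in [4], the difficulty comes from Pauli strings of high weight. We give each weight its own amplitude. Summing over all placements and all $k$-qubit Pauli strings, take

$$
H_x=\eta\sum_{\omega,u,P}\theta_{\omega uP}\,\phi_{\omega u}(x)\,3^{|P|/2}P_\omega,\qquad\eta=40\epsilon\,5^{-k/2}.
$$

This is valid for $\epsilon\le\epsilon_0(N,k)$. Make the same subtraction as above, and guess $\theta_{\omega uP}$ as the sign of the coefficient of $P_\omega$.

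Give $P$ the probability $3^{|P|}/10^k$, and let $\vartheta_{\omega u}\in[0,1]$ be the total probability of the strings whose signs are guessed wrongly. A wrong guess forces a coefficient error of at least $\eta3^{|P|/2}/d$. The squared Hilbert–Schmidt error of the effect $M^A_{(u,0)}$ is therefore at least $\eta^25^k\vartheta_{\omega u}$. Since $\sqrt\vartheta\ge\vartheta$, the average-case error on $A(\omega)$ is at least $10\epsilon\,\mathbb E_u\vartheta_{\omega u}$.

The average error probability is again at most $1/5$. Equations (B1), (B3) and (B5) give $1/2\le128\,n\eta^2/d$, that is, $n\ge c10^k/\epsilon^2$. This completes parts (a) and (b).

### 4. Adaptive product inputs at fixed accuracy

It remains to prove $n\ge c6^kL/\epsilon^2$ in part (c). Put $\chi_A(x)=\prod_{a\in A}(-1)^{x_a}$ and $\eta=5\epsilon$. The detector $H_x=\eta\chi_A(x)V_\omega$ is at operational distance $\eta/2$ on $A$ from the detector $H=0$, so the two are separated. Denote their transcript laws by $\mathsf P_\omega$ and $\mathsf P_0$.

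Lemma 4, with $J=1$ and the roles of the two detectors exchanged, gives $D(\mathsf P_0\|\mathsf P_\omega)\ge\frac12\log(1/\delta)$. Averaging over $\omega$ with Eqs. (B1) and (B3) yields $n\ge c6^k\log(1/\delta)/\epsilon^2$.

To obtain the factor $\log\binom Nk$, put $N'=\lfloor N/k\rfloor$. If $N'$ is bounded by a universal constant, then $\log\binom Nk\le Ck$ and the term $12^k$ already suffices. We may therefore assume that $N'$ is large enough for the following inequality:

$$
b=\lceil k/10\rceil,\qquad\tau=\frac b2\log N',\qquad\zeta:=(N')^{-b/4}\le\frac{2^{-k}}{10}.
$$

Fix $k$ disjoint groups of $N'$ qubits. Draw the components $\omega_i$ of $\omega$ independently, each consisting of a uniform qubit $a_i$ in group $i$ and a uniform Clifford gate. We show that the protocol cannot learn enough about $\omega$ to align its inputs with $V_\omega$.

*Truncation.* Put $w_t=\langle V_\omega\rangle_{\rho_t}$ and $\tilde w_t=w_t\,\mathbf 1\{\eta^2\sum_{s\le t}w_s^2\le\tau\}$. Let $x^t$ be the outcome of shot $t$. Define the law $\tilde{\mathsf P}_\omega$ by its density with respect to $\mathsf P_0$,

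$$
\mathcal L_\omega=\prod_{t=1}^n\big(1+\eta\chi_A(x^t)\tilde w_t\big).
$$

Under $\mathsf P_0$, the outcome $x^t$ is uniform given the past and $\rho_t$. Distinct characters are orthogonal, so $\mathbb E_0\mathcal L_\omega\mathcal L_{\omega'}=1$ when $A(\omega)\ne A(\omega')$. Moreover $\mathcal L_\omega^2/\prod_t(1+\eta^2\tilde w_t^2)$ has mean one, and its denominator is at most $e^\tau$. Thus $\mathbb E_0\mathcal L_\omega^2\le e^\tau$, and Cauchy–Schwarz gives $\mathbb E_0\mathcal L_\omega\mathcal L_{\omega'}\le e^\tau$ for all pairs.

Condition on the components $\omega_T$, where $T\subset\{1,\dots,k\}$ and $|T|\le k-b$. Two independent completions give the same set $A$ with probability at most $(N')^{-b}$. Consequently,

$$
\chi^2\big(\mathbb E[\tilde{\mathsf P}_\omega\mid\omega_T]\,\big\|\,\mathsf P_0\big)\le e^\tau(N')^{-b}=\zeta^2.\tag{B7}
$$

Write $\tilde{\mathbb E}$ for expectation over $\omega$ and a transcript drawn from $\tilde{\mathsf P}_\omega$. Call the *independent law* the one in which the transcript is instead drawn from $\mathsf P_0$. By Eq. (B7), any function of $\omega_T$ and the transcript that is bounded by one has the same mean under the two laws, up to $\zeta$.

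*Information in one shot.* Fix $t$ and put $Y_i=\big(1-3(v_{a_i}\cdot z_{a_i})^2\big)/2\in[-1,1/2]$, where the vectors $v_a$ refer to $\rho_t$. Equation (B2) reads

$$
w_t^2\le4\cdot6^{-k}\prod_{i=1}^k(1+Y_i)=4\cdot6^{-k}\sum_T\prod_{i\in T}Y_i .
$$

Under the independent law, conditionally on the transcript, the $Y_i$ are independent and centered. They also satisfy $\mathbb E|Y_i|\le2/3$. Indeed, by convexity in the squared coordinates of $v_{a_i}$, it suffices to check this on a coordinate axis.

Each nonempty $T$ with $|T|\le k-b$ thus contributes at most $\zeta$ to $\tilde{\mathbb E}\prod_i(1+Y_i)$. For a larger $T$, bound the product by the product of any $k-b$ of its factors $|Y_i|$. Its contribution is then at most $(2/3)^{k-b}+\zeta$. The binary entropy bound shows that there are at most $\sum_{j\le k/10}\binom kj\le1.39^k$ larger sets. Since $k-b\ge0.9k-1$ and $1.39\,(2/3)^{0.9}<1$,

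$$
\tilde{\mathbb E}\prod_i(1+Y_i)\le1+2^k\zeta+\tfrac32\le3,\qquad\text{so}\qquad\tilde{\mathbb E}w_t^2\le12\cdot6^{-k}.
$$

*Conclusion.* Suppose that $12n\eta^26^{-k}\le\tau/10$. By Markov's inequality, the event $\eta^2\sum_tw_t^2>\tau$ has probability at most $1/10$ under $\tilde{\mathbb E}$. Outside this event the densities of $\mathsf P_\omega$ and $\tilde{\mathsf P}_\omega$ coincide. Together with Eq. (B7) for $T=\emptyset$, this gives

$$
\operatorname{TV}(\mathbb E_\omega\mathsf P_\omega,\mathsf P_0)\le1/10+\zeta<1/5 .
$$

A protocol solving WC distinguishes these two laws with error at most $\delta$ on each side. Their distance must therefore be at least $1-2\delta\ge4/5$, a contradiction.

Hence $n\ge c6^k\tau/\epsilon^2$. Finally, $\log\binom Nk\le k\log(e(N'+1))\le C\tau$. This completes part (c) and the proof of Theorem 3. ∎
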